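# A short proof for sigmoidal sum-utility maximization under strong loss aversion: Application to the pricing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lasaulce, Wang, Saludjian and Poor considered $K$ energy consumers whose prospect-theoretic utilities have different reference points, a common exponent $\alpha\in(0,1)$ and a common loss aversion coefficient $\lambda\ge\max\{1,(K-1)^{1-\alpha}\}$. They gave the optimal allocation of any power budget that covers the smallest reference point. They also gave an inclining block rates (IBR) tariff which, whenever its formulas are defined, leads all consumers but at most one to this allocation, and all of them under an explicit condition. We give a short, self-contained proof of both results. After the deviations from the reference points are sorted, one comparison of marginal utilities determines both who is served and how much each consumer receives. No auxiliary optimization problem or induction is needed. For quadratic costs, we also weaken the known sufficient condition under which every consumer follows the optimum.

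## 1. Introduction

Price-based demand response seeks tariffs under which self-interested consumers choose a socially optimal load. With concave utilities, a common unit price achieves this [1]. With the S-shaped utilities of prospect theory [2], a common unit price may fail, and even computing the optimal load is delicate. Maximizing a sum of sigmoidal functions is NP-hard in general [3], and approximation algorithms have been developed for the case of a single budget constraint [4], [5].

Zhang et al. [6] identified a class of utilities for which both questions have explicit answers. Their main result is the optimality of an IBR tariff [6, Prop. 4.1], together with the allocation formula on which it rests [6, Sec. 3.3]. They first solve a nonconvex two-variable problem by comparing its local maximum with its boundary values. They then hand out the budget in portions, applying this solution once for each new consumer. This route also requires that portions already assigned never need to be reconsidered. We know of no other proof of their result.

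Our proof examines a global maximizer directly. It uses two familiar observations: variables in the concave region have equal marginal utilities, and at most one variable lies strictly inside the convex region. Arguments of this type go back to Ginsberg [7]; see also [4]. For identical utilities they appear as Claims 4 and 5 of Bhimaraju, Chatterjee and Varshney [8], who then enumerate the number of served users and solve a scalar problem for each number. Here, a sorting step handles the unequal reference points, and one inequality removes both the enumeration and the scalar problem.

This paper makes three **contributions**, all within the model of [6]: 1) a direct proof of the allocation formula; 2) a complete proof of the pricing result from one payoff identity, with a treatment of the parameter values at which the original tariff is undefined; 3) a weaker hypothesis in the quadratic-cost result [6, Corollary 1]. The allocation formula and the tariff are due to [6], as is the observation that each consumer has only two candidate responses. No result of [6], or of any other reference, is used in the proofs. The separate energy-efficiency results of [6] are not discussed.

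Sec. 2 recalls the model, Sec. 3 solves the allocation problem, and Sec. 4 treats pricing. Sec. 5 gives an example. The pricing proofs are in the Appendix.

## 2. System model

There are $K$ consumers, with reference points $0<r_1\le\dots\le r_K$. Put $R_j=r_1+\dots+r_j$ and $r_{K+1}=R_{K+1}=\infty$. Fix $0<\alpha<1$ and $\lambda\ge1$. A consumer with reference point $r$ who consumes $x\ge0$ has utility

$$
U(x;r)=\lambda r^\alpha+v(x-r),\qquad
v(z)=\begin{cases}z^\alpha & z\ge0,\\ -\lambda(-z)^\alpha & z<0.\end{cases}
$$

As in [6, Secs. 3–4], saturation is neglected and $(K-1)^{1-\alpha}\le\lambda$. We write this standing assumption as

$$
\Lambda:=\lambda^{1/(1-\alpha)}\ \ge\ K-1. \tag{1}
$$

The function $v$ is continuous and strictly increasing. It is strictly convex on $(-\infty,0]$ and strictly concave on $[0,\infty)$. Both one-sided derivatives at $0$ are infinite, and we write $v'(0)=+\infty$. For $t,d>0$,

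$$
v'(t)=\alpha t^{\alpha-1},\qquad v'(-d)=\lambda\alpha d^{\alpha-1}=\alpha(d/\Lambda)^{\alpha-1}. \tag{2}
$$

Thus a surplus $t$ and a deficit $\Lambda t$ have the same marginal utility. This fact governs both the allocation and the tariff.

## 3. Sum-utility maximization problem

Given a power budget $\chi\ge r_1$, the provider solves

$$
\max\ \sum_{i=1}^K U(x_i;r_i)\qquad\text{s.t.}\quad x_i\ge0,\quad \sum_{i=1}^K x_i\le\chi. \tag{OP-G}
$$

Define $J\in\{1,\dots,K\}$ by $R_J\le\chi<R_{J+1}$, and set

$$
C=\chi-R_J,\qquad s=\min\left\{\frac CJ,\ \frac{r_{J+1}-C}{\Lambda-J}\right\}. \tag{3}
$$

The second entry is read as $+\infty$ if $J=K$ or $\Lambda=J$. Otherwise it is positive, by (1).

**Theorem 3.1.** *Under (1), for every $\chi\ge r_1$, an optimal solution of (OP-G) is*

$$
x_i^\star(\chi)=\begin{cases}r_i+s & i\le J,\\ C-Js & i=J+1,\\ 0 & i>J+1.\end{cases} \tag{4}
$$

This is the formula of [6, Sec. 3.3], where $Js$ and $C-Js$ are denoted by $x^A$ and $y^A$.

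*Proof.* A maximizer $x$ exists by compactness, and it uses the whole budget because $v$ is strictly increasing. In terms of the deviations $z_i=x_i-r_i$, it maximizes $\sum_i v(z_i)$ subject to $z_i\ge-r_i$ and $\sum_i z_i=\chi-R_K$.

*Sorting.* Suppose $i<j$ and $z_i<z_j$. Swapping these two deviations preserves the objective. It also preserves feasibility, since $z_j>z_i\ge-r_i\ge-r_j$. We may therefore assume $z_1\ge\dots\ge z_K$.

*Shape.* Let $m$ be the number of nonnegative deviations. They have a common value $t\ge0$, since averaging two unequal ones would increase the objective. If $m=K$, then $\chi=R_K+Kt$, so $J=K$ and $x=x^\star$.

Suppose then that $m<K$, and put $d=-z_{m+1}\in(0,r_{m+1}]$. Every consumer $j>m+1$ has $x_j=0$. Otherwise, since $z_j\le z_{m+1}<0$, a small transfer from $j$ to $m+1$ would increase the objective by strict convexity. It follows that $m\ge1$, as $m=0$ would give $\chi=x_1<r_1$, and that $\chi=R_{m+1}+mt-d$.

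*Marginal comparison.* Since $x_1>0$, a small transfer from consumer $1$ to consumer $m+1$ is feasible. Hence $v'(-d)\le v'(t)$, which by (2) means $d\ge\Lambda t$. If $d<r_{m+1}$, the opposite transfer is also feasible, so $d=\Lambda t$. (In this case $v'(0)=+\infty$ rules out $t=0$.) Therefore

$$
\begin{aligned}
\chi-R_m&=mt+(r_{m+1}-d)\ \ge\ mt,\\
R_{m+1}-\chi&=d-mt\ \ge\ (\Lambda-m)t,
\end{aligned} \tag{5}
$$

and at least one of these two inequalities is an equality.

Both lower bounds in (5) are nonnegative by (1), so $R_m\le\chi\le R_{m+1}$. If $\chi<R_{m+1}$, then $m=J$, and the left sides of (5) are $C$ and $r_{J+1}-C>0$. So (5), with one equality, says precisely that $t=s$. Hence $x=x^\star$.

If $\chi=R_{m+1}$, then $mt=d>0$, and (5) and (1) force $\Lambda=m=K-1$. Thus $\chi=R_K$ and $x^\star=(r_1,\dots,r_K)$. Since $\lambda=m^{1-\alpha}$, we have $\sum_i v(z_i)=mt^\alpha-\lambda(mt)^\alpha=0$, which is also the value at $x^\star$. ∎

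For $J<K$, two consequences of (3) will be needed:

$$
\Lambda s\le r_{J+1},\qquad\text{and}\qquad x^\star_{J+1}=0\iff \Lambda C\le Jr_{J+1}. \tag{6}
$$

The first is the sum of $Js\le C$ and $(\Lambda-J)s\le r_{J+1}-C$. The second is the condition for the minimum in (3) to equal $C/J$.

## 4. Application to the pricing problem

With a supply cost $f_c$, social welfare is

$$
W(x)=\sum_{i=1}^K U(x_i;r_i)-f_c\Big(\sum_{i=1}^K x_i\Big).
$$

Let $\chi^\star$ be the total consumption at a maximizer of $W$, and assume as in [6] that $\chi^\star\ge r_1$. The vector $x^\star(\chi^\star)$ has the same total, so by Theorem 3.1 it also maximizes $W$. The provider wants the consumers to choose this vector themselves.

The construction works for any budget $\chi$ with $R_J<\chi<R_{J+1}$. The strict lower bound gives $s>0$, which is needed for the common marginal utility $p$ below to be finite. Set

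$$
p=\alpha s^{\alpha-1},\qquad \tau_i=r_i-\Lambda s,\qquad
P_i(x)=\begin{cases}qx & x\le\tau_i,\\ (q-p)\tau_i+px & x>\tau_i.\end{cases} \tag{7}
$$

Consumer $i$ pays $P_i(x)$ and maximizes $u_i(x)=U(x;r_i)-P_i(x)$ over $x\ge0$. The first-block rate $q$ is specified through

$$
Q(r)=\frac{\lambda r^\alpha+s^\alpha-(1+\Lambda)sp}{r-\Lambda s}\quad(r\ne\Lambda s),\qquad Q(\infty)=0. \tag{8}
$$

Since $s=(p/\alpha)^{1/(\alpha-1)}$ and $\Lambda s=(p/(\lambda\alpha))^{1/(\alpha-1)}$, these are exactly the expressions in [6, Prop. 4.1].

**Proposition 4.1.** *Assume (1) and $R_J<\chi<R_{J+1}$ with $J\ge1$. Suppose that $Q(r_J)$ and $Q(r_{J+1})$ are defined, and let*

$$
q=Q(r_J)+\Delta,\qquad Q(r_{J+1})-Q(r_J)\le\Delta<0. \tag{9}
$$

*Then $x_i^\star(\chi)$ maximizes $u_i$ for every $i\ne J+1$. If $J<K$, the same holds for $i=J+1$ if and only if*

$$
\chi-R_J\ \le\ \frac{Jr_{J+1}}{\Lambda}=r_{J+1}\Big(\frac{\lambda}{J^{1-\alpha}}\Big)^{\frac1{\alpha-1}}. \tag{10}
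$$

*If $\Delta$ is strictly above its lower bound, each $u_i$ has a unique maximizer. In particular, for $\chi=\chi^\star$ the tariff implements the welfare optimum whenever $J=K$ or (10) holds.*

The proof is in Appendix A.1.

**Remark (degenerate parameters).** In the following cases the range (9) is undefined or may be empty, and [6] then specifies no tariff. The proof in A.1 shows what to do in each case.

- If $r_J\le\Lambda s<r_{J+1}$, the upper bound on $q$ is never used, and every $q\ge Q(r_{J+1})$ works.
- If $r_J=r_{J+1}>\Lambda s$, the choice $q=Q(r_J)$ gives every conclusion except uniqueness.
- If $r_{J+1}=\Lambda s$, which is the case of equality in (10), then $\tau_{J+1}=0$. No value of $q$ in (7) then keeps consumer $J+1$ at zero. The remedy is to give the consumers $i>J$ any positive threshold and take $q$ large. Since $U(x;r_i)/x$ and $U(x;r_i)-px$ are bounded above on $x>0$, these consumers choose $0$. The others have $\tau_i\le0$ and choose $r_i+s$ for every $q$.

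For a quadratic cost, condition (10) can be guaranteed in advance.

**Corollary 1.** *Assume (1), and let $f_c(\chi)=a\chi^2+b\chi+c$ with*

$$
a<\lambda(1-\alpha)r_K^{\alpha-2}. \tag{11}
$$

*If $\chi=\chi^\star\ge r_1$, then $\chi>R_J$, and either $J=K$ or (10) holds strictly. Hence every tariff in Proposition 4.1 implements the welfare optimum for all $K$ consumers.*

The proof is in Appendix A.2. Since $\alpha<1\le\lambda$, this contains [6, Corollary 1], whose hypothesis is $a\le\alpha(1-\alpha)r_K^{\alpha-2}$.

## 5. Numerical illustration

Take $\alpha=1/2$, $\lambda=2$ and $(r_1,r_2,r_3)=(9,16,25)$, so that $\Lambda=4$.

For $\chi=10$ we get $J=1$, $s=1$ and $x^\star=(10,0,0)$. The tariff has $p=1/2$ and thresholds $(5,12,21)$, and (9) reads $13/24\le q<9/10$. With $q=0.7$, the payoffs from consuming $r_i+s$ are $1$, $-1.9$ and $-6.2$, so the consumers choose $x^\star$. Under the flat rate $p$, the second consumer would instead buy $17$ units.

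For $\chi=22$ we again get $J=1$ and $s=1$, and hence the same tariff, but now $x^\star=(10,12,0)$. Condition (10) fails, and only the second consumer departs from the target.

## 6. Conclusion

When written in terms of deviations from the reference points, the objective of [6] is symmetric and its lower bounds are ordered, so a maximizer can be sorted. Under (1), the inequality $d\ge\Lambda t$ and its equality case then give the whole allocation formula. The same ratio $\Lambda$ locates the thresholds of the tariff. The sorting step needs $\alpha$ and $\lambda$ to be common to all consumers, so individual values of these parameters would require another argument.

## Appendix

### A.1. Proof of Proposition 4.1

By (2), the marginal utility of consumer $i$ exceeds $p$ for $\tau_i<x<r_i+s$ and is below $p$ for $x>r_i+s$. Hence $r_i+s$ is the unique maximizer of $u_i$ on $[\max\{\tau_i,0\},\infty)$. If $\tau_i\le0$, it is therefore the unique best response.

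If $\tau_i>0$, then $u_i$ is strictly convex on $[0,\tau_i]$, so the only candidates are $0$ and $r_i+s$. Their payoffs are

$$
u_i(0)=0,\qquad u_i(r_i+s)=\tau_i\,\big(Q(r_i)-q\big). \tag{12}
$$

Using $\lambda(\Lambda s)^\alpha=\Lambda s^\alpha$ and $sp=\alpha s^\alpha$, we can write

$$
Q(r)=\lambda\,\frac{r^\alpha-(\Lambda s)^\alpha}{r-\Lambda s}+\frac{(1-\alpha)(1+\Lambda)s^\alpha}{r-\Lambda s}.
$$

Both terms decrease on $(\Lambda s,\infty)$, the first because it is a chord slope of a concave function.

For $i\le J$, either $\tau_i\le0$, or $\Lambda s<r_i\le r_J$ and $Q(r_i)\ge Q(r_J)>q$. In both cases the unique best response is $r_i+s=x_i^\star$.

For $i>J$, we have $r_i\ge r_{J+1}>\Lambda s$, by (6) and because $Q(r_{J+1})$ is defined. So $\tau_i>0$ and $Q(r_i)\le Q(r_{J+1})\le q$. By (12), $0$ is a best response, and it is the only one if $q>Q(r_{J+1})$.

This response equals $x_i^\star$ for $i>J+1$. By (6), it also equals $x^\star_{J+1}$ when (10) holds. When (10) fails, $0<x^\star_{J+1}\le C<r_{J+1}$, so $x^\star_{J+1}$ is neither of the two candidates. ∎

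### A.2. Proof of Corollary 1

The vector $x^\star(\chi^\star)$ maximizes $W$ over all $x\ge0$. If $s=0$, increasing $x_1$ by a small $\varepsilon$ would change $W$ by $\varepsilon^\alpha+O(\varepsilon)>0$. Hence $s>0$, that is, $\chi^\star>R_J$. Stationarity in $x_1$ then gives $f_c'(\chi^\star)=p$.

Suppose that $J<K$ and $\Lambda C\ge Jr_{J+1}$. Then the second entry in (3) attains the minimum, so the deficit $d=r_{J+1}-x^\star_{J+1}$ equals $\Lambda s$. By (2), $p=\lambda\alpha d^{\alpha-1}$. Raising $x_{J+1}$ to $r_{J+1}$ therefore changes $W$ by

$$
\lambda d^\alpha-pd-ad^2=d^2\big(\lambda(1-\alpha)d^{\alpha-2}-a\big).
$$

This is positive by (11), since $0<d\le r_K$, which contradicts optimality. ∎
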